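# An Index Theorem for Bandits under Reward Poisoning Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

A main attraction of Bayesian bandit algorithms is that they can exploit a prior. Existing defenses against strong reward poisoning are analyzed in the worst case, and their guarantees can be far from what a given prior allows. The best defense for a given prior solves a game in which the attacker knows the means and shares one budget among the arms. The learner then has no well-defined posterior and the arms are coupled, so Gittins' theorem does not apply. We prove that this game nevertheless decouples, up to an absolute constant. For Gaussian bandits with arbitrary independent, finitely supported priors, we give an index policy whose Bayesian regret under attack is at most a constant times that of the best robust policy for the same prior. The constant does not depend on the priors, the number of arms, the horizon, the noise levels or the known attack budget, and there is no additive term. Each index comes from a least-squares problem that involves only one arm. It follows that an attacker who foresees all rewards and has a separate budget for every arm is at most a constant factor stronger than one who sees no rewards and has a single budget.

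## 1 Introduction

For bandits with independent arms and honest rewards, it is well understood how to use a prior. The Gittins index policy is optimal under discounting (Gittins, 1979). Thompson sampling makes at most twice as many suboptimal pulls in expectation as any other policy (Sellke and Valiant, 2026). Both statements hold for each prior separately.

Less is known when an attacker can alter rewards after seeing the learner's action. Xu, Wang and Singh (2024) name the use of prior information as the first reason to make Thompson sampling robust. For $N$ arms, horizon $T$ and attack budget $C$, they obtain regret $O(\sqrt{NT\ln N}+NC+N)$ by sampling from an optimistically shifted Gaussian posterior. This bound is nearly minimax optimal, but it does not improve with the prior.

The improvement available can be large. Let each mean be $0$ or $1$ with equal probability, with unit Gaussian noise and $C\ge1$. Choose a random arm, keep it until the sum of (reward $-\,1/2$) over the visit falls below $-C-1$, and repeat. A visit to a bad arm lasts $O(C)$ rounds in expectation. A visit to a good arm never ends with probability at least $1-1/e$. The Bayesian regret is therefore $O(C)$ for all $N$ and $T$.

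We ask for one rule that is near-optimal under poisoning for every prior. There are three obstacles:

- **No posterior.** The likelihood of the observations depends on the unknown attack strategy.
- **Coupled arms.** The attacker knows all the means, and budget spent on one arm is unavailable for another.
- **A small benchmark.** The optimal regret may be determined by rare configurations of the means, so neither an additive error nor an approximation of the total reward suffices.

**This work.** We construct an index policy whose regret under poisoning is within an absolute constant of the best possible, for every independent prior (Theorem 4.1). For each arm, a least-squares problem determines how much optimism its prior justifies. The optimality conditions of this problem pair each good mean with a worse mean that it can be made to imitate. We use this pairing both to bound the regret of the policy and to build attacks that force the same regret on every learner (Theorem 5.1). The proof also gives a formula for the optimal regret up to constants. To our knowledge, no earlier policy was known to be competitive with the optimal robust policy for every prior.

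## 2 Related Work

**Reward Poisoning and Robust Bandit Algorithms:** Jun et al. (2018), Liu and Shroff (2019) and Zuo (2024) show that small budgets defeat standard algorithms. Against attackers who see the action, Bogunovic et al. (2021), He et al. (2022) and Liu et al. (2024) study minimax regret, and Xu et al. (2024) treat Thompson sampling. Against attackers who move first, guarantees go back to Lykouris et al. (2018) and Gupta et al. (2019), and Jin and Zhou (2026) attain the Lai–Robbins constant. None of these results compares with the best policy for a given prior.

**Optimality for a Given Prior:** Besides the results above, Guha and Munagala (2013) approximate the optimal finite-horizon reward without an attacker. For regret, posterior sampling can be far from optimal when there are many arms (Russo and Van Roy, 2022), which is why we use an index. Our transfer identity adapts the fair charges of Weber (1992), and our floors generalize the capped values of Kleinberg et al. (2016).

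**Robust Index Policies:** Caro and Das Gupta (2022) and Kim and Lim (2016) let an adversary choose the transition probabilities of observed Markov arms. Their index policies are not optimal, because the adversary couples the arms. Cohen and Treetanthiploet (2019) recover an index theorem under a relaxed notion of optimality. These works do not treat falsified observations with a shared budget. Pairing hypotheses to obtain a least favorable attack is in the spirit of Huber and Strassen (1973). Lemma B.1 adapts the multiscale argument of Farrell (1964), and randomly shifted dyadic grids are a standard device.

## 3 Preliminaries

### 3.1 Bayesian Stochastic Bandit Setting

There are $N\ge2$ arms and $T\ge1$ rounds. The means $\mu_j\sim\pi_j$ are independent. Each $\pi_j$ has finite support, whose points we call *types*. A pull of arm $j$ yields an independent $\mathcal N(\mu_j,\sigma_j^2)$ reward, where $\sigma_j\ge0$. Write
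$$\boldsymbol\mu=(\mu_1,\dots,\mu_N),\qquad \mu^*=\max_j\mu_j,\qquad M_j=\max_{l\ne j}\mu_l .$$
Let $i^*$ be the best arm with the smallest label, and let $N_j$ be the number of pulls of arm $j$. The Bayesian regret is $\mathbb E\sum_jN_j(\mu^*-\mu_j)$. The symbols $\lesssim$ and $\asymp$ hide absolute constants only.

### 3.2 Strong Reward Poisoning Attacks

An attacker knows $\boldsymbol\mu$, the policy and the past. In round $t$ it sees the chosen arm and its reward, and adds $c_t$ to that reward. It may randomize, subject to $\sum_t|c_t|\le C$. The learner sees only the altered reward, and knows the priors, the $\sigma_j$, $T$ and $C$. Our benchmark is
$$\mathrm{OPT}=\inf_{\text{policies}}\ \sup_{\text{attackers}}\ \text{Bayesian regret},$$
where policies may be randomized. An *extended attacker* also knows all future rewards and has a separate budget $C$ for each arm.

### 3.3 Stopping Times

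A stopping time $\tau\in\{0,1,\dots,\infty\}$ for one arm is a variable such that $\{\tau\le n\}$ is determined by the arm's first $n$ displayed rewards and by independent randomness. We write $\mathbb P_y$ and $\mathbb E_y$ when these rewards are i.i.d. $\mathcal N(y,\sigma^2)$. Once the means and the treatment of all other arms are fixed, the number of times a policy pulls the arm is a stopping time.

## 4 A Robust Index Policy for Stochastic Multi-armed Bandits

Fix one arm and drop its subscript. Let $n_k=2^k$ and $L=\lfloor\log_2\frac{T+1}2\rfloor$, so that $n_L\le(T+1)/2$ and $T<4n_L$. A *node* is a pair $(y,k)$, where $y$ is a type and $0\le k\le L$. It represents an arm of mean $y$ just before its $n_k$-th pull.

An arm can look worse than it is because of poisoning or because of noise. We model both by the radii
$$\xi_k=\max\Big\{\frac{C}{2n_k},\ \sigma\sqrt{\frac{1+E_k}{2n_k}}\Big\},\qquad 1\le k\le L,\tag{1}$$
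where the $E_k$ are standard exponential variables, independent of each other and of $\mu$. The nodes that a mean $\mu$ can imitate are
$$\Gamma(\mu,\xi)=\Big\{(y,k):\ y<\mu,\ \text{ and either } k=0\text{ or }\mu-y\le\max_{l\ge k}\xi_l\Big\}.$$
A table $g$ assigns a priority to every node. The priority that the mean $\mu$ is sure to keep is
$$w(\mu,\xi)=\min\big(\{\mu\}\cup\{g(y,k):(y,k)\in\Gamma(\mu,\xi)\}\big).$$
We choose the table that minimizes
$$T\,\mathbb E\big[(\mu-w(\mu,\xi))^2\big]+\sum_{k=0}^Ln_k\,\mathbb E\big[(g(\mu,k)-\mu)^2\big].\tag{2}$$

The first term penalizes underrating the arm, and the second penalizes overrating it. The objective is strongly convex, with $L+1$ variables per type. It can be evaluated in time polynomial in the number of variables, because given $\mu$, $w$ is a minimum of independent variables, one for each $\xi_l$.

> **Algorithm 1: Robust Index Policy**
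>
> 1. For each arm $j$, compute the minimizer $g_j$ of (2). Set $k_j=0$ and $G_j=\min_yg_j(y,0)$.
> 2. Until round $T$ is reached, repeat:
>    - Choose the arm $j$ with the largest index $G_j$, breaking ties toward the smallest label.
>    - Pull it for a block of $m=256\cdot2^{k_j}$ rounds. Let $\bar r$ be the average observed reward in this block.
>    - Increase $k_j$ by one and set $G_j=\min\{g_j(y,k_j):\ y\ge\bar r-C/m-2\sigma_j/\sqrt m\}$, with $\min\emptyset=\infty$.

Block $L$ is longer than $T$, so no other table entries are needed. When $\sigma=C=0$, the initial index solves $T\,\mathbb E(\mu-G)_+=\mathbb E(G-\mu)_+$. This is the Gittins index with discount $1-1/T$.

**Theorem 4.1.** *There is an absolute constant $K$ such that, for all priors $\pi_j$, noise levels $\sigma_j$, and all $N$, $T$ and $C$, the Bayesian regret of Algorithm 1 against every extended attacker is at most $K\cdot\mathrm{OPT}$.*

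The proof rests on the optimality conditions of (2).

**Lemma 4.2 (Transfer identity).** *On the event $w<\mu$ one can define a random node $X=(Y,\kappa)\in\Gamma(\mu,\xi)$, the decoy, such that $g(X)=w$ and, for every function $\phi$ of a node,*
$$T\,\mathbb E[(\mu-w)\phi(X)]=\sum_kn_k\,\mathbb E[(g(\mu,k)-\mu)\,\phi(\mu,k)].\tag{3}$$
*Moreover $g(y,k)\ge y$, the table is nonincreasing in $k$, and $Y<w$ almost surely.*

Expressions involving $X$ are read as zero when $w=\mu$. Since the arms are independent, $\phi$ may depend on the other arms.

**Definition 4.3 (Floors).** For each arm take four independent copies $\xi^0,\dots,\xi^3$ of its radii. Set
$$w_j=w_j(\mu_j,\xi^0),\qquad v_j=\max_{r=1,2,3}w_j(\mu_j,\xi^r/2),\qquad f_j=\max(w_j,v_j).$$
Let $X_j=(Y_j,\kappa_j)$ be the decoy attached to $\xi^0$. Given $\boldsymbol\mu$, the $v_j$ are independent of all the pairs $(w_l,X_l)$. We use the following notation.

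- $\bar v_j=\mathbb E[v_j\mid\mu_j]$ and $s_j(\mu_j)=\mu_j-\bar v_j\ge0$.
- The *leader* $J$ maximizes $\bar v_j$, with ties broken toward the smallest label. We set $\varepsilon=\mu^*-\bar v_J$.
- $g_{jk}=g_j(\mu_j,k)$. For an upper half-line $U$, $h_j(U)=\sum_kn_k\mathbf 1\{g_{jk}\in U\}$. We write $h_j(x)$ for $h_j([x,\infty))$.
- $U_j$ is the half-line of index values with which arm $j$ would be chosen if every other arm $l$ had index $f_l$.
- $\mathcal E_j$ is the event $\{w_j\in U_j,\ w_j\le M_j\}$.

Define $\Psi=\Psi_1+\dots+\Psi_5$, where
$$\Psi_1=T\sum_j\mathbb E[(\mu_j-M_j)_+;\,w_j\le M_j],\qquad \Psi_2=\sum_{j,k}n_k\,\mathbb E[(M_j-\mu_j)_+;\,g_{jk}>M_j],$$
$$\Psi_3=\frac1T\,\mathbb E\int_{\mu^*}^\infty\sum_jh_j(x)\min\Big\{T,\sum_{l\ne j}h_l(x)\Big\}\,dx,$$
$$\Psi_4=T\,\mathbb E[\varepsilon;\,w_{i^*}\le M_{i^*}],\qquad \Psi_5=T\sum_j\mathbb E[\mu_j-w_j;\,\mathcal E_j].$$

**Proposition 4.4.** *Against every extended attacker, Algorithm 1 has Bayesian regret $\lesssim\Psi$.*

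**Proof Sketch:** No attack can push the index of arm $j$ below its floor $f_j$. Nor can an attack keep that index in $U$ for more than $O(h_j(U))$ pulls in expectation. The gap of a pulled arm splits at the highest floor. The part above this floor is due to underrating the best arm, and the part below it is due to overrating the pulled arm. Identity (3) bounds both parts by the terms of $\Psi$. The details are in Appendix A. Theorem 4.1 then follows from the lower bound in Section 5.

**Only an upper bound on $C$ is known:** Run with $\overline C\ge C$, the policy is within a factor $K$ of the best guarantee that any policy can give against budget $\overline C$. We claim nothing when $C>\overline C$.

**Priors with infinite support:** Suppose that the priors live on $[0,1]$ and all $\sigma_j\ge\sigma_0>0$. Round the means down to a grid of mesh $\delta$. For a fixed policy and attack, Pinsker's inequality shows that this changes the law of a run by at most $\delta\sqrt T/(2\sigma_0)$ in total variation. Attackers carry over between the two problems by rounding the means or by sampling the unrounded means. Algorithm 1 on the rounded priors therefore has regret at most $K\cdot\mathrm{OPT}+O(\delta T(1+\sqrt T/\sigma_0))$ against ordinary attackers, for any $\delta>0$.

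## 5 Attacks That Match the Index Policy

We use two basic operations, each costing at most $C/2$.

**Solo attack on one arm.** With probability $1/2$, do nothing. Otherwise draw a fresh decoy $(Y,\kappa)$ from its conditional law given the arm's mean $\mu$. If the decoy is defined and $(\mu-Y)(n_\kappa-1)\le C/2$, subtract $\mu-Y$ from the first $n_\kappa-1$ rewards.

**Masking several arms.** For one arm and an interval $I=(a,b]$ that contains a type, put
$$\nu(y)=\min\Big\{T,\max\Big\{1,\Big\lfloor\frac C{2(b-y)}\Big\rfloor\Big\}\Big\},\qquad A_I=T|I|\,\pi(I),\qquad B_I=\sum_{y<a}\pi(y)(a-y)\nu(y).$$
The *mask* of a mean $\mu\in I$ is a pair $(d,\nu)$, chosen as follows.

- If $B_I\ge A_I$, draw $y<a$ with probability $\pi(y)(a-y)\nu(y)/B_I$ and take $(d,\nu)=(\mu-y,\nu(y))$.
- Otherwise take $(d,\nu)=(0,T)$.

To mask a set of arms, draw their masks independently and keep one shared counter $\rho$, initially zero. A pull of a masked arm $l$ first adds $1/\nu_l$ to $\rho$. If $\rho$ is still below $1$, the attacker subtracts $d_l$ from the reward. Any arm that is shifted has $\nu_l\ge2$, hence $d_l\le C/(2\nu_l)$, so the total cost is at most $C/2$.

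**Choosing the intervals.** Fix a length $D$ larger than all differences between types of all arms. Let $\theta$ be uniform on $[0,D)$ and independent of everything else. The *cells* of the grid are the intervals $(\theta+z\ell,\theta+(z+1)\ell]$ with $z\in\mathbb Z$ and $\ell\in\{D,D/2,D/4,\dots\}$. Any two cells are nested or disjoint.

Let $K_0\ge1$ be the absolute constant of Lemma B.3. Each type $y$ of arm $j$ with $s_j(y)>0$ selects the cell that contains it and has length in $(s_j(y)/(2K_0),\,s_j(y)/K_0]$. Let $I_j(y)$ be the largest cell that contains $y$ and is selected by some type of arm $j$, or $\emptyset$ if there is none. Write $I_j=I_j(\mu_j)$. For a fixed arm, distinct sets $I_j(y)$ are disjoint, and $|I_j(y)|\ge s_j(y)/(2K_0)$.

The four attacks are:

- **Attack 0:** do nothing.
- **Attack 1:** apply the solo attack to $i^*$.
- **Attack 2:** mask every arm $l$ with $\mu^*\in I_l$, using the interval $I_l$.
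- **Attack 3:** apply the solo attack to the leader $J$, and mask every other arm $l$ with $\mu^*\in I_l$.

**Theorem 5.1.** *For any policy, let $R_e$ be its Bayesian regret under Attack $e$. Then $\Psi\lesssim R_0+R_1+R_2+R_3$.*

**Proof Sketch:** A policy that stays at a node pays for it when the arm really has that mean. A policy that leaves the node pays when a good arm uses it as a decoy. Identity (3) balances these costs, which handles $\Psi_1$, $\Psi_2$ and $\Psi_3$.

The other two terms concern cases in which several good arms must be hidden with one budget. The learner could try to exhaust that budget. The masks are chosen so that advancing the counter costs the learner a proportional amount of regret in the cases where a masked arm really is bad. This comparison requires that changing one mean does not change the treatment of the other arms, and the random grid provides that. The details are in Appendix B.

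**Corollary 5.2.** *Let $\mathrm{OPT}^+$ be the optimal regret against extended attackers. Let $\mathrm{OPT}^-$ be the optimal regret of a learner who knows that it faces the uniform mixture of Attacks 0–3. For every prior,*
$$\mathrm{OPT}^-\asymp\mathrm{OPT}\asymp\mathrm{OPT}^+\asymp\Psi .$$

Indeed, $\Psi\lesssim\mathrm{OPT}^-\le\mathrm{OPT}\le\mathrm{OPT}^+\lesssim\Psi$. The four attacks never look at a reward and do not depend on the policy. Foresight and $N$ separate budgets therefore gain the attacker only a constant factor.

## 6 Conclusion and Limitation

Under strong reward poisoning, a Bayesian bandit with independent arms still splits into one-arm problems, at the price of a constant factor in regret. The constant in our proof is very large, and we have not tried to reduce it. The lower bound uses Gaussian rewards. The policy needs the horizon, a bound on the budget and the exact minimizer of (2). Correlated priors, which arise in linear contextual bandits, are not covered.

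## 7 Reproducibility

The results are theoretical, and the appendix contains their complete proofs.

## References

- I. Bogunovic, A. Losalka, A. Krause, J. Scarlett. Stochastic linear bandits robust to adversarial attacks. AISTATS, 2021.
- F. Caro, A. Das Gupta. Robust control of the multi-armed bandit problem. *Annals of Operations Research*, 2022.
- S. N. Cohen, T. Treetanthiploet. Gittins' theorem under uncertainty. arXiv:1907.05689, 2019.
- R. H. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. *Annals of Mathematical Statistics*, 1964.
- J. C. Gittins. Bandit processes and dynamic allocation indices. *Journal of the Royal Statistical Society B*, 1979.
- S. Guha, K. Munagala. Approximation algorithms for Bayesian multi-armed bandit problems. arXiv:1306.3525, 2013.
- A. Gupta, T. Koren, K. Talwar. Better algorithms for stochastic bandits with adversarial corruptions. COLT, 2019.
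- J. He, D. Zhou, T. Zhang, Q. Gu. Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. NeurIPS, 2022.
- P. J. Huber, V. Strassen. Minimax tests and the Neyman–Pearson lemma for capacities. *Annals of Statistics*, 1973.
- T. Jin, H. Zhou. Asymptotically optimal Gaussian bandits with adaptive corruption. arXiv:2612.50118, 2026.
- K.-S. Jun, L. Li, Y. Ma, X. Zhu. Adversarial attacks on stochastic bandits. NeurIPS, 2018.
- M. J. Kim, A. E. B. Lim. Robust multiarmed bandit problems. *Management Science*, 2016.
- R. Kleinberg, B. Waggoner, E. G. Weyl. Descending price optimally coordinates search. EC, 2016.
- F. Liu, N. Shroff. Data poisoning attacks on stochastic bandits. ICML, 2019.
- H. Liu, A. Tajdini, A. Wagenmaker, C.-Y. Wei. Corruption-robust linear bandits: minimax optimality and gap-dependent misspecification. NeurIPS, 2024.
- T. Lykouris, V. Mirrokni, R. Paes Leme. Stochastic bandits robust to adversarial corruptions. STOC, 2018.
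- D. Russo, B. Van Roy. Satisficing in time-sensitive bandit learning. *Mathematics of Operations Research*, 2022.
- M. Sellke, G. Valiant. Thompson sampling is 2-competitive for mistakes. arXiv:2607.12389, 2026.
- R. Weber. On the Gittins index for multiarmed bandits. *Annals of Applied Probability*, 1992.
- Y. Xu, Z. Wang, G. Singh. Robust Thompson sampling algorithms against reward poisoning attacks. arXiv:2410.19705, 2024. See also their *Corruption robust Thompson sampling for Gaussian bandits*, AISTATS, 2026.
- S. Zuo. Near optimal adversarial attacks on stochastic bandits and defenses with smoothed responses. AISTATS, 2024.

## A Proof for Section 4

### A.1 Proof of Proposition 4.4 and Theorem 4.1

**Lemma A.1.** *The variables of Definition 4.3 can be coupled with the reward noise, independently across arms, so that the following hold under every extended attacker.*

1. *$G_j\ge f_j$ at all times.*
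2. *For every upper half-line $U$ there is a function $\bar N_j(U)$ of $\mu_j$ and the noise of arm $j$ with $\mathbb E[\bar N_j(U)\mid\mu_j]\le512\,h_j(U)$. On any run in which arm $j$ starts blocks only when $G_j\in U\cup\{\infty\}$, we have $N_j\le\bar N_j(U)$.*

*Proof of Proposition 4.4.* Let $f=\max_lf_l\le\mu^*$ and $f_{-j}=\max_{l\ne j}f_l$. Since $f_j\le\mu_j$, the realized regret is at most
$$\sum_jN_j(f_{-j}-\mu_j)_+\ +\ (\mu^*-f)\sum_{j\ne i^*}N_j.\tag{4}$$

*First term.* Lemma A.1 gives $N_j\le\bar N_j(U_j)$, and $(U_j,f_{-j})$ is independent of arm $j$. So this term has expectation at most
$$512\sum_{j,k}n_k\,\mathbb E[(f_{-j}-\mu_j)_+;\,g_{jk}\in U_j].$$
Since $f_{-j}\le M_j$, the part of the sum with $g_{jk}>M_j$ is at most $\Psi_2$. In the remaining part, bound $(f_{-j}-\mu_j)_+$ by $g_{jk}-\mu_j$. Identity (3) turns the result into $\Psi_5$.

*Second term.* On $\{w_{i^*}\le M_{i^*}\}$, bound it by $T(\mu^*-v_J)$. By conditional independence, this contributes $\Psi_4$.

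Otherwise $w_j>M_j$ for $j=i^*$, and the other arms start blocks only with index at least $w_j$. Put $H_j(x)=\min\{T,\sum_{l\ne j}h_l(x)\}$. By Lemma A.1, Jensen's inequality and (3), the contribution is at most $512$ times
$$\sum_j\mathbb E[(\mu_j-w_j)H_j(w_j);\,w_j>M_j]=\frac1T\sum_{j,k}n_k\,\mathbb E[(g_{jk}-\mu_j)H_j(g_{jk});\,g_{jk}>M_j].$$
When $g_{jk}>M_j$, we have $g_{jk}-\mu_j=(M_j-\mu_j)_++(g_{jk}-\mu^*)$, and both summands are nonnegative. The first contributes at most $\Psi_2$, because $H_j\le T$. Since $H_j$ is nonincreasing,
$$(g_{jk}-\mu^*)H_j(g_{jk})\le\int_{\mu^*}^{g_{jk}}H_j(x)\,dx,$$
so the second contributes at most $\Psi_3$. ∎

*Proof of Theorem 4.1.* Attacks 0–3 all respect the budget $C$, so Theorem 5.1 gives $\Psi\lesssim\mathrm{OPT}$. Now apply Proposition 4.4. ∎

### A.2 Proof of Lemma 4.2

The pair $(\mu,\Gamma)$ takes finitely many values. For each value, $\mu-w$ is the maximum of $0$ and the affine functions $\mu-g(x)$, $x\in\Gamma$. The subdifferential of $(\mu-w)^2$ in $g$ is therefore $\{0\}$ if $w=\mu$. If $w<\mu$, it is $-2(\mu-w)$ times the set of probability vectors on $\{x\in\Gamma:g(x)=w\}$.

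At the minimizer, zero is a subgradient of (2). This selects one probability vector for each value of $(\mu,\Gamma)$ with $w<\mu$, and we draw $X$ from it. The $(y,k)$ coordinate of the optimality condition is
$$T\,\mathbb E[\mu-w;\,X=(y,k)]=n_k\,\pi(y)\,(g(y,k)-y).$$
This gives (3), $g(y,k)\ge y$ and $Y<w$.

For monotonicity, let $k'<k$. If $g(y,k)=y$, then $g(y,k')\ge g(y,k)$. Otherwise $(y,k)$ is a decoy with positive probability. The corresponding $\Gamma$ also contains $(y,k')$, so $g(y,k')\ge w=g(y,k)$. ∎

### A.3 Proof of Lemma A.1

Fix an arm and draw its noise sequence in advance. For $1\le k\le L$, let $Z_k$ be the standardized average noise in block $k-1$, whose length is $m=128n_k$. Let $\underline r_k=\bar r-C/m-2\sigma/\sqrt m$ be the threshold computed from that block. The attacker moves $\bar r$ by at most $C/m$, so
$$\mu-\frac{2C}m-\frac{(2+(-Z_k)_+)\sigma}{\sqrt m}\ \le\ \underline r_k\ \le\ \mu+\frac{(Z_k-2)\sigma}{\sqrt m}.\tag{5}$$

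*Part 1.* We have $\mathbb P((-Z_k)_+>\sqrt{8x})\le e^{-4x}$. We can therefore construct the four exponential variables at level $k$ so that their minimum $E$ satisfies $(-Z_k)_+\le\sqrt{8E}$. We do this independently for each $k$. Using $2+\sqrt{8E}\le\sqrt{12(1+E)}$ in (5) gives
$$\mu-\underline r_k\le\Big(\frac1{32}+\sqrt{\frac{3}{16}}\Big)\min_r\xi^r_k\le\frac12\min_r\xi_k^r.$$
Consider a node $(y,k)$ that enters the minimum defining the index, including the case $k=0$. If $y\ge\mu$, then $g(y,k)\ge\mu$. If $y<\mu$, the node belongs to $\Gamma(\mu,\xi^r/2)\subseteq\Gamma(\mu,\xi^r)$ for all four $r$. In both cases $g(y,k)$ is at least the floor.

*Part 2.* By monotonicity, $g(\mu,k)\in U$ exactly for $k<k^*$, for some $k^*$, and $h(U)=2^{k^*}-1$. If $k^*=0$, the initial index is outside $U$, and we take $\bar N=0$.

Otherwise, let $k\ge k^*$. If $Z_k\le2$, then (5) shows that the index before block $k$ is at most $g(\mu,k)$, which is outside $U$. We may thus take
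$$\bar N=256\Big(h(U)+\sum_{k=k^*}^Ln_k\mathbf 1\{Z_{k^*},\dots,Z_k>2\}\Big).$$
Since $\mathbb P(Z_k>2)\le1/4$, its mean is at most $256(h(U)+2^{k^*-1})\le512\,h(U)$. ∎

## B Proof for Section 5

### B.1 Proof of Theorem 5.1

For a stopping time $\tau$ of one arm, the set of *abandoned nodes* is
$$F(\tau)=\{(y,k):\ \mathbb P_y(\tau<n_k)\ge1/4\}.$$
By Markov's inequality, a node outside $F(\tau)$ has $n_k\le\frac43\mathbb E_y\tau$. Hence
$$\sum_{k:\,(y,k)\notin F(\tau)}n_k\le3\,\mathbb E_y\tau.\tag{6}$$

The first three lemmas concern a single arm.

**Lemma B.1.** *Fix $\mu$ and $\tau$. Let $\Delta_k=\min\{\mu-y:\ y<\mu,\ (y,k)\in F(\tau)\}$ and $\chi_k=n_k\Delta_k^2/\sigma^2\in(0,\infty]$. Then*
$$\min\Big\{1,\sum_ke^{-2\chi_k}\Big\}\le176\,\mathbb P_\mu(\tau<n_L).$$

**Lemma B.2.** *For every type $\mu$ and every $\tau$,*
$$\mathbb P(X\in F(\tau)\mid\mu)\le1000\,\mathbb P^{\rm solo}_\mu(\tau<n_L),$$
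*where $\mathbb P^{\rm solo}_\mu$ is the law under the solo attack.*

**Lemma B.3.** *There is an absolute constant $K_0\ge1$ with the following property. If $I=(a,b]$ contains a type $\mu_0$ with $s(\mu_0)\ge K_0|I|$, then for every stopping time $\tau\le T$,*
$$T|I|\sum_{\mu\in I}\pi(\mu)\,\mathbb E_{(d,\nu)}\Big[\frac{\mathbb E_{\mu-d}\,\tau}{\nu}\Big]\le\sum_{y<a}\pi(y)(a-y)\,\mathbb E_y\tau,\tag{7}$$
*where $(d,\nu)$ is the mask of $\mu$. In particular, (7) holds for every nonempty $I_j(y)$.*

Next set $\eta=1/(32K_0)$. For a nonempty set $S$ of arms, let
$$M_S=\max_{l\in S}\mu_l,\qquad \varepsilon_S=M_S-\max_{l\in S}\bar v_l,\qquad W_S=[M_S-\eta\varepsilon_S,\ M_S+\eta\varepsilon_S].$$
When $\varepsilon_S>0$, call the grid *good for $S$* if $W_S$ lies in one cell of length in $(4\eta\varepsilon_S,8\eta\varepsilon_S]$.

**Lemma B.4.** *Given $\boldsymbol\mu$ with $\varepsilon_S>0$, the grid is good for $S$ with probability at least $1/2$. In that case, for each $l\in S$, either $I_l\supseteq W_S$, or else $I_l\cap W_S=\emptyset$ and $\mu_l<M_S-\eta\varepsilon_S$.*

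Finally, consider Attack $e\in\{2,3\}$. The *stopped run* ends with the pull that makes $\rho\ge1$, or at time $T$. Let $N_l^\circ$ count the pulls of arm $l$ in the stopped run. Define the *charged regret*
$$\widehat R=\sum_jN_j(\mu^*-\mu_j)+T\sum_{l\text{ masked}}|I_l|\,\frac{N_l^\circ}{\nu_l}.$$
Call the pair ($\boldsymbol\mu$, grid) *stable* if every masked arm $l$, with $I_l=(a,b]$, satisfies two conditions:

- $M_l\in I_l$.
- Replacing $\mu_l$ by any type $y<a$ changes neither the solo arm, if there is one, nor the set of other masked arms.

**Lemma B.5.** *Under Attack $e\in\{2,3\}$:*

1. *$\mathbb E[\widehat R;\text{ stable}]\le2R_e$.*
2. *Suppose that every arm except the solo arm is either masked with $|I_l|\ge\gamma$ or has $\mu^*-\mu_l\ge\gamma$. If the solo arm is absent or has $N^\circ_J\le T/2$, then $\widehat R\ge\gamma T/4$.*

We now bound the five terms of $\Psi$. We will use that $\tau<n_L$ implies $\tau\le T/2$.

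**Step 1: $\Psi_1$ and $\Psi_2$.** Fix $j$ and the other means, and leave the other arms untouched. Let $\tau=N_j$ and $F_j=F(\tau)$. Lemma B.2 and (6) give
$$\alpha:=T\sum_j\mathbb E[(\mu_j-M_j)_+;\,X_j\in F_j]\le2000R_1,$$
$$\beta:=\sum_{j,k}n_k\,\mathbb E[(M_j-\mu_j)_+;\,(\mu_j,k)\notin F_j]\le3R_0 .$$
Splitting according to membership in $F_j$ and then applying (3), we obtain
$$\Psi_1\le\alpha+T\sum_j\mathbb E[\mu_j-w_j;\,w_j\le M_j,\ X_j\notin F_j]\le\alpha+\beta,$$
$$\Psi_2\le\beta+\sum_{j,k}n_k\,\mathbb E[g_{jk}-\mu_j;\,g_{jk}>M_j,\ (\mu_j,k)\in F_j]\le\beta+\alpha .$$

**Step 2: $\Psi_3$.** In the same setting, for $1\le t\le T$, let $\tau_t$ count the pulls of arm $j$ before the $t$-th pull of the other arms. Set $\tau_t=\infty$ if there is no such pull. Put $q_j(y,k)=\#\{t:(y,k)\in F(\tau_t)\}$. Since $\sum_t\mathbf 1\{\tau_t<\infty\}=T-N_j$, Lemma B.2 and (3) give
$$1000R_1\ge\sum_j\mathbb E[(\mu_j-w_j)q_j(X_j);\,w_j>M_j]\ge\frac1T\,\mathbb E\int_{\mu^*}^\infty\sum_{j,k}n_k\,q_j(\mu_j,k)\mathbf 1\{g_{jk}\ge x\}\,dx.\tag{8}$$

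Fix $\boldsymbol\mu$ and $x$, and consider the arms with $h_j(x)>0$. Let $k_j$ be the largest $k$ with $g_{jk}\ge x$, and put
$$\lambda_j=n_{k_j},\qquad \Lambda=\sum_j\lambda_j,\qquad t_j=\min\{T,\Lambda-\lambda_j\}.$$
Give arm $j$ the weight $\lambda_jt_j$. Since $h_j(x)\le2\lambda_j$, the integrand of $\Psi_3$ is at most four times the total weight.

In an unattacked run, call arm $j$ *quick* if its $\lambda_j$-th pull occurs and is preceded by fewer than $t_j/4$ pulls of other arms. Let $\Lambda'\le T$ be the sum of $\lambda_j$ over quick arms, and let $\Lambda''=\Lambda-\Lambda'$.

If there are quick arms, let $l$ be the last of them to reach its $\lambda_l$-th pull. Then $\Lambda'-\lambda_l<(\Lambda-\lambda_l)/4$, so $\Lambda'-\lambda_l\le\Lambda''/3$. The quick arms therefore have weight at most
$$\Lambda'\Lambda''+(\Lambda')^2-\lambda_l^2\le\tfrac53\Lambda'\Lambda''.$$
The remaining arms have weight at least $\Lambda''\Lambda'$. So in every run, the arms that are not quick carry at least $3/8$ of the weight.

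It follows that the arms that fail to be quick with probability at least $1/4$ carry at least $1/8$ of the weight. When arm $j$ is not quick, $\tau_t<\lambda_j$ for all $t\le\lceil t_j/4\rceil$. This includes the case in which its $\lambda_j$-th pull never occurs, because the other arms then receive more than $T/2$ pulls. Each of these arms thus has $q_j(\mu_j,k_j)\ge t_j/4$. By (8), $\Psi_3\lesssim R_1$.

**Step 3: $\Psi_4$.** The part of $\Psi_4$ on which $\mu^*-M_{i^*}>\eta\varepsilon$ is at most $\Psi_1/\eta$.

Suppose instead that $\mu^*-M_{i^*}\le\eta\varepsilon$ and $\varepsilon>0$. Let the grid be good for the set $S$ of all arms. Every $M_l$ then lies in $W_S$. By Lemma B.4, each cell $I_{l'}$ contains $M_l$ if and only if it contains $\mu^*$. So the pair is stable under Attack 2.

Lemma B.5(2) applies with $\gamma=\eta\varepsilon$ and gives $T\varepsilon\le4\widehat R/\eta$. The grid is good with probability at least $1/2$, so Lemma B.5(1) yields
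$$\Psi_4\le(\Psi_1+16R_2)/\eta .$$

**Step 4: $\Psi_5$.** Write $\varepsilon_j$ and $W_j$ for $\varepsilon_S$ and $W_S$ when $S$ consists of all arms except $j$. Let $l(j)$ maximize $\bar v_l$ over $l\ne j$. On $\mathcal E_j$ we have $w_j\ge v_{l(j)}$, so
$$\mu_j-w_j\le(\mu_j-M_j)_++(M_j-v_{l(j)}).\tag{9}$$
The last term is nonnegative. Given $\boldsymbol\mu$, it has mean $\varepsilon_j$ and is independent of the grid and of all $(w_l,X_l)$.

Call $\boldsymbol\mu$ *$j$-special* if $\max\{\varepsilon,\mu_j-M_j\}<\eta\varepsilon_j$.

*Means that are not $j$-special.* Let $\mathcal E_j'\supseteq\mathcal E_j$ be the event that $w_j\le M_j$ and that $j$ is the smallest label maximizing $w_l$. These events are disjoint. Each implies $w_{i^*}\le M_{i^*}$, since for $j\ne i^*$ we have $w_{i^*}\le w_j\le\mu_j\le M_{i^*}$.

By (9), the conditional contribution of arm $j$ is at most
$$T\big((\mu_j-M_j)_++\varepsilon_j\big)\,\mathbb P(\mathcal E_j'\mid\boldsymbol\mu).$$
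Here $\varepsilon_j\le(\varepsilon+(\mu_j-M_j)_+)/\eta$, so the total contribution is $\lesssim\Psi_1+\Psi_4$.

*Means that are $j$-special.* In this case
$$\bar v_J=\mu^*-\varepsilon>M_j-\eta\varepsilon_j>\max_{l\ne j}\bar v_l .$$
Thus $J=j$, and $\boldsymbol\mu$ is special for at most one arm. Also $\bar v_j$, $\mu_j$ and $\mu^*$ all lie in $W_j$.

At the cost of a factor $2$, restrict to grids that are good for the arms other than $j$. Then for $l\ne j$,
$$\mu^*\in I_l\iff M_j\in I_l\iff I_l\supseteq W_j,\qquad\text{and}\qquad M_l\in[\mu_j,\mu^*]\subseteq W_j.\tag{10}$$

Given any grid and any means of the other arms, consider the run in which exactly the arms $l\ne j$ with $M_j\in I_l$ are masked. Let $\tau_j$ count the pulls of arm $j$ in its stopped run. This is a stopping time for arm $j$. We cover $\mathcal E_j\cap\{w_j<\mu_j\}$ by four cases.

*(a) $X_j\in F(\tau_j)$.* By (9) and Lemma B.2, the conditional contribution is at most $2000\,T\varepsilon_j\,\mathbb P^{\rm solo}_{\mu_j}(\tau_j<n_L)$.

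By (10), Attack 3 masks exactly the arms used to define $\tau_j$. The pair is stable under this attack. Indeed, if a masked arm $l$ receives a mean below $I_l\supseteq W_j$, then $\bar v_l$ stays below $\bar v_j$, so $j$ remains the leader. The new maximum $M_l$ lies in $W_j$, so the other masks are unchanged by Lemma B.4.

On $\{\tau_j<n_L\}$, Lemma B.5(2) gives $\widehat R\ge\eta\varepsilon_jT/4$. By Lemma B.5(1), this case contributes $\lesssim R_3$.

*(b) $X_j\notin F(\tau_j)$ and $M_j\notin I_j(Y_j)$.* Keep only these two conditions and $w_j\le M_j$. By (3) and (6), the contribution is at most
$$3\sum_j\mathbb E\big[(M_j-\mu_j)_+\,\mathbb E_{\mu_j}\tau_j;\ M_j\notin I_j\big].$$
When $\mu_j<M_j$ and $M_j\notin I_j$, Attack 2 leaves arm $j$ untouched and masks exactly the arms used to define $\tau_j$. Then $N_j\ge\tau_j$, so the display is at most $3R_2$.

In the remaining two cases, $I=I_j(Y_j)$ contains $M_j$. The cell $I$ is then determined by $M_j$ and the grid. It contains $w_j$, because $Y_j<w_j\le M_j$.

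*(c) $\mu_j\in I$.* By (9), the conditional contribution is at most $T\min\{|I|,2\varepsilon_j\}$. Attack 2 masks arm $j$, because $\mu^*\in I=I_j$.

Every $M_l$, including $M_j$, lies in $I\cap W_j$. By Lemma B.4, the pair is therefore stable under Attack 2. Lemma B.5 with $\gamma=\min\{|I|,\eta\varepsilon_j\}$ shows that this case contributes $\lesssim R_2$.

*(d) $\mu_j\notin I$.* Since $\mu_j>w_j\in I$, the right endpoint of $I$ lies in $[M_j,\mu_j)$. Also $|I|>M_j-w_j$.

Fix everything except the grid. If $M_j>w_j$, the endpoints of cells longer than $M_j-w_j$ lie in a uniformly shifted lattice whose spacing exceeds $M_j-w_j$. So this case has probability at most $(\mu_j-M_j)_+/(M_j-w_j)$. Writing $\mu_j-w_j=(\mu_j-M_j)+(M_j-w_j)$ shows that it contributes at most $2\Psi_1$.

Altogether $\Psi_5\lesssim\Psi_1+\Psi_4+R_2+R_3$. With Steps 1–3, this proves the theorem. ∎

### B.2 Proof of Lemma B.1

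Let $p=\mathbb P_\mu(\tau<n_L)$. We may assume $\sigma>0$ and $p\le1/(64e)$, since otherwise the claim is immediate.

Fix $k$ with $\Delta_k<\infty$, and let $y=\mu-\Delta_k$. Lemma C.1 gives $1/16\le pe^{\chi_k}$, so $\chi_k>1$. Applied to the first $\lfloor n_k/\chi_k\rfloor$ rewards, it also gives
$$\mathbb P_y(\tau\le n_k/\chi_k)\le\sqrt{ep}\le1/8.$$
Hence $\mathbb P_y(n_k/\chi_k<\tau<n_k)\ge1/8$, and a third application yields
$$\mathbb P_\mu(n_k/\chi_k<\tau<n_k)\ge e^{-\chi_k}/64 .$$
On this event, $1/\chi_k\le\tau/n_k$. Therefore
$$\sum_ke^{-2\chi_k}\le\sum_k\frac{e^{-\chi_k}}{\chi_k}\le64\,\mathbb E_\mu\sum_{k\le L:\ n_k>\tau}\frac\tau{n_k}\le128\,p.\qquad∎$$

### B.3 Proof of Lemma B.2

Let $p=\mathbb P_\mu^{\rm solo}(\tau<n_L)$. Call a decoy *cheap* if $(\mu-Y)(n_\kappa-1)\le C/2$.

If the attacker draws a cheap decoy in $F(\tau)$, the first $n_\kappa-1$ displayed rewards have law $\mathbb P_Y$. Then $\tau<n_\kappa$ with probability at least $1/4$. Such decoys therefore have probability at most $8p$.

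Now let $X\in F(\tau)$ be a decoy that is not cheap. Then $\kappa\ge1$, and for some $l\ge\kappa$ we have $\xi_l\ge\mu-Y>C/(2n_l)$. Also $(Y,l)\in F(\tau)$. So the second term of the maximum in (1) is at least $\Delta_l$, an event of probability at most $e^{1-2\chi_l}$.

Since $\mathbb P_\mu(\tau<n_L)\le2p$, a union bound and Lemma B.1 bound the probability of these decoys by $352e\,p$. Finally, $8+352e<1000$. ∎

### B.4 Proof of Lemma B.3

If $B_I\ge A_I$, the left side of (7) equals $A_I/B_I$ times its right side, and we are done.

Suppose that $B_I<A_I$, so that the mask is $(0,T)$, and that (7) fails for some $\tau\le T$. Put $\ell=|I|$. We show that every type $\mu_0\in I$ has $s(\mu_0)<K_0\ell$.

**A cheap and reliable test.** Let $\mu_1\in I$ maximize $\mathbb E_\mu\tau$, and call the maximum $\bar\tau$. Failure of (7) gives $\bar\tau>0$ and
$$\sum_{y<a}\pi(y)(a-y)\,\mathbb E_y\tau<A_I\bar\tau/T.$$
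Run $\lceil400T/\bar\tau\rceil\le401T/\bar\tau$ independent copies of $\tau$ one after another, and let $\tau'$ be their total length.

Under $\mathbb P_{\mu_1}$, $\tau'$ has mean $m\ge400T$ and variance at most $Tm$. Chebyshev's inequality gives $\mathbb P_{\mu_1}(\tau'<T)\le400/399^2<1/352$. Define $\Delta_k$ and $\chi_k$ from $(\mu_1,\tau')$. By Lemma B.1,
$$\sum_ke^{-2\chi_k}\le1/2.\tag{11}$$

For $y<a$, let $u(y)=2\mathbb E_y\tau'+4\nu(y)$. Then
$$\sum_{y<a}\pi(y)(a-y)u(y)\le806A_I.\tag{12}$$
If $k\le L$ and $n_k\ge u(y)$, Markov's inequality gives $(y,k)\in F(\tau')$. In that case also $\nu(y)<T$, which implies $\nu(y)\ge C/(4(b-y))$. Thus
$$n_k\ge u(y)\quad\Longrightarrow\quad\Delta_k\le b-y\ \text{ and }\ C/n_k\le b-y.\tag{13}$$

**A tail bound for $w$.** Fix $x\ge\ell$, and choose an integer $r\ge2$ with $\sqrt{x/\ell}\le2^{r-2}<2\sqrt{x/\ell}$. Consider the event that $\mu\in I$ and $w\le a-x$. On it, $\mu-w\ge x$ and $Y<a-x$, so $\mu-Y>(b-Y)/2$.

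Call the decoy *early* if $n_\kappa<2^ru(Y)$, and *late* otherwise. By (3) and (12),
$$Tx\,\mathbb P(\mu\in I,\ w\le a-x,\ X\text{ early})\le2^{r+1}\cdot806A_I .$$

For a late decoy, some $l\ge\kappa>r$ has $\xi_l\ge\mu-Y$. We have $n_{l-r}\ge u(Y)$. By (13), the first term of the maximum in (1) is smaller than $\mu-Y$, so the second is at least $\mu-Y\ge\Delta_{l-r}/2$. Given $\mu$, a union bound and (11) bound the probability of this by
$$e\sum_k\big(e^{-2\chi_k}\big)^{2^{r-2}}\le e\,2^{-2^{r-2}}\le e\sqrt{\ell/x}.$$
Since $A_I=T\ell\,\pi(I)$, we conclude that
$$\mathbb P(w\le a-x\mid\mu\in I)\le K_1\sqrt{\ell/x},\qquad K_1=16\cdot806+e.\tag{14}$$

**From $w$ to $v$.** For this $x$, some single type $\mu_2\in I$ satisfies the bound in (14). Suppose that $w(\mu_0,\xi/2)\le a-x$. Then a node $(y,k)\in\Gamma(\mu_0,\xi/2)$ has $y\le g(y,k)\le a-x$.

Since $\mu_2-y\le2(\mu_0-y)$, this node also lies in $\Gamma(\mu_2,\xi)$, so $w(\mu_2,\xi)\le a-x$. The three copies defining $v$ are independent, and hence
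$$\mathbb P(v\le a-x\mid\mu_0)\le K_1^3(\ell/x)^{3/2}.$$
Integrating over $x\ge\ell$ gives $s(\mu_0)\le(2+2K_1^3)\ell$. The lemma follows with $K_0=3+2K_1^3$. ∎

### B.5 Proof of Lemma B.4

The window $W_S$ has length $2\eta\varepsilon_S$, which is less than half the cell length. This gives the probability bound.

Let the grid be good and let $l\in S$. By the definition of $\varepsilon_S$, we have $(M_S-\mu_l)+s_l(\mu_l)\ge\varepsilon_S$. Suppose that $I_l$ meets $W_S$.

- If $s_l(\mu_l)\ge\varepsilon_S/2$, then $|I_l|\ge\varepsilon_S/(4K_0)=8\eta\varepsilon_S$.
- Otherwise $M_S-\mu_l>\varepsilon_S/2$, and $|I_l|\ge(1/2-\eta)\varepsilon_S\ge8\eta\varepsilon_S$.

Since cells are nested or disjoint, $I_l$ contains the cell around $W_S$ in both cases.

Finally, if $\mu_l\in W_S$, then $s_l(\mu_l)>0$. So $I_l$ is nonempty and meets $W_S$. ∎

### B.6 Proof of Lemma B.5

*Part 1.* Fix an arm $l$, the grid and the other means. Consider the values of $\mu_l$ for which the pair is stable and arm $l$ is masked, and assume that there is at least one. They all lie in the unique cell $I=(a,b]$ of the form $I_l(y)$ that contains $M_l$.

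Taking $\tau=T$ in (7) shows that arm $l$ has a type $y<a$. For any such type, the largest mean is $M_l$, which lies outside $I_l(y)$, so arm $l$ is not masked. By stability it is not the solo arm either. Stability also shows that the other arms are treated in the same way for all the values of $\mu_l$ under consideration and for all types $y<a$.

Under this common treatment, let $\tau$ count the pulls of arm $l$ until the other masked arms have added at least $1$ to the counter, or until time $T$. This is a stopping time for arm $l$.

- If $\mu_l=y<a$, then $\mathbb EN_l\ge\mathbb E_y\tau$, and each pull of arm $l$ costs at least $a-y$.
- If arm $l$ has mask $(d,\nu)$, the stopped run is an initial part of the run in which all its rewards are shifted by $d$. Hence $\mathbb EN_l^\circ\le\mathbb E_{\mu_l-d}\,\tau$.

By (7), the expected charge $T|I_l|N^\circ_l/\nu_l$ on stable pairs is at most the expected regret from pulls of arm $l$. Summing over $l$ and adding the regret itself gives $2R_e$.

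*Part 2.* If $\rho\ge1/4$ at the end of the stopped run, the charge is at least $\gamma T/4$. Otherwise the stopped run lasts all $T$ rounds. Since every $\nu_l\le T$, the masked arms then receive fewer than $T/4$ pulls. The solo arm receives at most $T/2$. So at least $T/4$ pulls have gap at least $\gamma$. ∎

## C Inequalities

**Lemma C.1.** *Let $\sigma>0$. If an event $\mathcal B$ is determined by the first $n$ rewards and independent randomness, then*
$$\mathbb P_y(\mathcal B)^2\le\mathbb P_\mu(\mathcal B)\exp\big(n(\mu-y)^2/\sigma^2\big).$$

*Proof.* The exponential is the second moment, under $\mathbb P_\mu$, of the likelihood ratio of the first $n$ rewards. Apply the Cauchy–Schwarz inequality. ∎
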